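\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\bld}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Eh}{\mathcal{E}_h}
\newcommand{\tang}{\mathsf{tang}}
\newcommand{\trans}{\mathrm{T}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\bv}{\bld{v}}
\newcommand{\vhat}{\widehat{\bld{v}}}
\newcommand{\lv}{\underline{\bld{v}}}
\newcommand{\lV}{\underline{\bld{V}}_h}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Sc}{\operatorname{Sc}}

\begin{document}
\title[Nearly linear time HDG preconditioners]{Nearly linear time preconditioners for divergence-conforming HDG methods for Stokes flow with slip and open boundaries on quasi-uniform meshes of arbitrary domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

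\begin{abstract}
We construct a block-diagonal preconditioner for condensed $H$(div)-conforming HDG discretizations of the generalized Stokes equations whose quality and cost are independent of the domain and of the boundary conditions. Every boundary facet may carry its own no-slip, Navier slip, free slip, pressure or do-nothing condition, and an anisotropic drag resolved by the mesh is allowed. We assume a constant viscosity, the full-gradient form of the viscous term, a fixed polynomial degree, and a shape-regular quasi-uniform mesh with $n$ elements. The preconditioner is randomized and is built and applied in $n\log^{O(1)}n$ exact arithmetic operations. With high probability, the convergence rate of MINRES is uniform in the geometry, the mesh size and the model parameters. We also show that a Darcy-type approximation of the Schur complement, as used for no-slip walls, cannot achieve this: on a family of polyhedra with slip walls, every such approximation has condition number at least of order $n^{2/3}$.
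\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}
Divergence-conforming hybridizable discontinuous Galerkin (HDG) schemes \cite{Lehrenfeld10,LS16} conserve mass exactly, and static condensation reduces them to facet velocities and one pressure per element. They represent the normal and the tangential velocity by separate unknowns, so slip walls and open boundaries are as easy to impose as no-slip walls. The main cost of using them is the solution of the condensed saddle point system.

Block-diagonal preconditioners for such systems are well understood on a fixed domain \cite{SW94,PW15}. The Schur complement approximation of Cahouet and Chabard \cite{CC88} is uniform in the mesh size and the time step \cite{BP97,MW04}, and preconditioners for HDG discretizations of the Stokes equations were analyzed in \cite{RW18,HLR26}. Our starting point is the work of Fu and Kuang \cite{FK}, who combined an auxiliary space preconditioner (ASP) with an explicitly invertible Schur complement approximation for the $H$(div)-conforming scheme. Their analysis assumes a convex domain and Dirichlet conditions. In their experiments the iteration counts grow when the unit cube is replaced by a channel with an outflow boundary, which they attribute to the aspect ratio. Indeed, the inf-sup constant degenerates on elongated domains \cite{CO00}. The usual remedy is to add a Darcy operator to the pressure preconditioner, as was done for channel networks in \cite{MBF22} and for periodic pillars in \cite{XXZGX26}. The most general result of this kind that we can refer to is due to Xin, Xie and Gong \cite{XXG26}. They use a distance-weighted pressure Laplacian, and their constants depend only on the dimension and on the Hardy constant of the domain. The idea behind these methods is that no-slip walls turn Stokes flow into Darcy flow at large scales. Slip walls need not do so.

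For scalar problems, solvers that are indifferent to geometry have been available since Spielman and Teng \cite{ST04} solved graph Laplacian systems in nearly linear time. This was extended to block diagonally dominant matrices in \cite{KLPSS16}. On the other hand, several seemingly modest extensions of graph Laplacians are as hard as general linear systems \cite{KZ17}. It is therefore natural to ask whether the incompressibility constraint can make a flow problem substantially harder than its velocity block.

In this paper we show that, for constant viscosity, it cannot. We treat the generalized Stokes equations in full-gradient form on any shape-regular quasi-uniform mesh with $n$ elements, at a fixed polynomial degree. No-slip, slip and open boundary conditions may be mixed facet by facet, and the drag may be anisotropic as long as the mesh resolves it. Theorem \ref{theo:main} gives a randomized block-diagonal preconditioner of cost $n\log^{O(1)}n$ with uniformly bounded condition number. No inf-sup, Hardy, Poincar\'e or regularity constant of the domain enters. Theorem \ref{theo:darcy} shows that a different approach from the one above is necessary: with slip walls, the Schur complement can differ from every Darcy-type form by a factor of order $n^{2/3}$. For the symmetric gradient, and hence for linear elasticity, we obtain the same result with clamped boundaries of any shape and with sliding boundaries parallel to the coordinate planes (Theorem \ref{theo:sym}). For traction-free boundaries our bound for the symmetric gradient still contains the Korn constant.

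The construction uses the Schur complement approximation of \cite{FK} in a new role. We do not replace the Schur complement by it, but add it to the Schur complement, with an artificial time step $4^j$ on level $j$. After this shift the pressure may be taken constant on aggregates that are separated by only about $n/2^j$ facets. Such a pressure exerts a force on those facets alone, so the velocity block can be condensed onto them. Consecutive levels differ by a factor of four in the spectrum and a factor of two in size, which is exactly what a Chebyshev W-cycle can afford. The resulting Theorem \ref{theo:schur} is purely algebraic. The tools that we borrow from graph algorithms and multilevel methods are credited where they are used.

Section \ref{sec:prelim} describes the scheme and its static condensation. The two diagonal blocks of the preconditioner are constructed in Section \ref{sec:precond}. Section \ref{sec:example} contains the lower bound for Darcy-type approximations, and Section \ref{sec:conclude} concludes.

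\section{$H$(div)-conforming HDG for the Model Problem}
\label{sec:prelim}
\subsection{Notations and finite element spaces}
Let $\Th$ be a conforming, shape-regular and quasi-uniform simplicial mesh of a domain $\Omega\subset\mathbb{R}^d$, $d=2,3$, with $n\ge2$ elements and mesh size $h$. We assume that any two elements are joined by a chain of elements sharing facets. Nothing else is assumed about $\Omega$. The sets of all facets and of boundary facets are $\Eh$ and $\Eh^\partial$. On a facet with unit normal $\bld n$ we put $\tang(\bld w):=\bld w-(\bld w\cdot\bld n)\bld n$. Each $F\in\Eh^\partial$ is declared to be either a \emph{wall} or \emph{open}, and is given a friction coefficient $\beta_F\in[0,\infty]$. We set $\beta_F=0$ on interior facets.

For a fixed degree $k\ge1$ we use the spaces
\begin{align*}
\bld V_h&:=\{\bv\in H(\mathrm{div};\Omega):\ \bv|_K\in[\mathcal P^k(K)]^d\ \forall K\in\Th,\ \bv\cdot\bld n=0\text{ on walls}\},\\
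\widehat{\bld V}_h&:=\{\vhat:\ \vhat|_F\in\bld M(F)\ \forall F\in\Eh,\ \vhat|_F=0\text{ if }\beta_F=\infty\},\\
Q_h&:=\{q\in L^2(\Omega):\ q|_K\in\mathcal P^{k-1}(K)\ \forall K\in\Th\}.
\end{align*}
Here $\bld M(F)$ consists of the tangential fields of degree at most $k-1$, enlarged by the in-plane rotations when $k=1$ and $d=3$. We write $\lv=(\bv,\vhat)\in\lV:=\bld V_h\times\widehat{\bld V}_h$. The element-wise constants $\overline Q_h\subset Q_h$ are identified with $\mathbb R^n$.

As in \cite[Section 2.2.4]{Lehrenfeld10} and \cite{FK}, a hierarchical basis mapped from the reference element gives a splitting $\bld V_h=\bld V_h^\partial\oplus\bld V_h^o$, written $\bv=\bv^\partial+\bv^o$. The space $\bld V_h^o$ consists of the fields with zero normal component on all facets, and their divergences are the functions in $Q_h$ with zero mean on each element. The space $\bld V_h^\partial$ is spanned by the lowest order Raviart--Thomas (RT0) functions and by divergence-free facet functions.

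We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $d$, $k$, the penalty parameter, and the shape regularity and quasi-uniformity of $\Th$. The notation $A\simeq B$ means $A\lesssim B\lesssim A$. Symmetric matrices are compared as quadratic forms, and
\[
\mat X\approx_\varepsilon\mat Y\quad\text{means}\quad e^{-\varepsilon}\mat Y\le\mat X\le e^{\varepsilon}\mat Y .
\]
This relation is preserved by sums, congruences, inverses and Schur complements. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$.

Work is counted in exact arithmetic. Drawing a random number, rounding, and operations on matrices of fixed size cost $O(1)$. We write $\Ot(m)$ for $O(m\log^cn)$ with an absolute exponent $c$. An event holds \emph{with high probability} if it fails with probability at most $n^{-c'}$, where $c'$ can be any fixed number. To this end all randomized subroutines are oversampled in proportion to $\log n$, even when their input is smaller than $n$.

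\subsection{Model problem and the HDG scheme}
The model problem is
\begin{equation}
\label{model}
-\mu\Delta\bld u+(\tau+\bld T)\bld u+\nabla p=\bld f,\qquad \nabla\cdot\bld u+\frac1\lambda p=0\qquad\text{in }\Omega,
\end{equation}
with constants $\mu>0$, $\tau\ge0$ and $\lambda\in(0,\infty]$. The drag $\bld T$ is an element-wise constant symmetric tensor, and we assume that it is resolved in the sense that
\begin{equation}
\label{resolved}
0\le\bld T\le(\mu h^{-2}+\tau)\bld I .
\end{equation}
Its rank and its principal directions may change arbitrarily between elements. The boundary conditions are
\begin{gather*}
\bld u\cdot\bld n=0\ \text{ on walls},\qquad \mu\,\partial_n\bld u\cdot\bld n-p=0\ \text{ on open facets},\\
\tang(\mu\,\partial_n\bld u+\beta_F\bld u)=0\ \text{ on each }F\in\Eh^\partial,
\end{gather*}
where the last one means $\tang(\bld u)=0$ if $\beta_F=\infty$. On a wall, the cases $\beta_F=\infty$, $0<\beta_F<\infty$ and $\beta_F=0$ are no-slip, Navier slip and free slip. On an open facet, $\beta_F=0$ is the do-nothing condition and $\beta_F=\infty$ is a pressure condition. Inhomogeneous data affect only the right-hand side.

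The interior penalty HDG scheme with projected jumps seeks $(\underline{\bld u},p)\in\lV\times Q_h$ with
\begin{equation}
\label{scheme}
a(\underline{\bld u},\lv)-(p,\nabla\cdot\bv)=(\bld f,\bv),\qquad -(\nabla\cdot\bld u,q)-\frac1\lambda(p,q)=0
\end{equation}
for all $(\lv,q)\in\lV\times Q_h$. The symmetric bilinear form $a$ is given by
\begin{align*}
a(\lv,\lv):={}&((\tau+\bld T)\bv,\bv)+\sum_{F\in\Eh}\beta_F\|\vhat\|_F^2\\
&+\mu\sum_{K\in\Th}\Big(\|\nabla\bv\|_K^2-2(\partial_n\bv,\tang(\bv-\vhat))_{\partial K}+\frac{\alpha k^2}{h}\|P\,\tang(\bv-\vhat)\|_{\partial K}^2\Big),
\end{align*}
where $P$ is the $L^2$ projection onto $\bld M(F)$. Terms with $\beta_F=\infty$ are always omitted. We fix $\alpha$ large enough for the standard coercivity estimate \cite{Lehrenfeld10,LS16}, so that
\begin{equation}
\label{norm}
a(\lv,\lv)\simeq\tn{\lv}^2:=((\tau+\bld T)\bv,\bv)+\sum_{F}\beta_F\|\vhat\|_F^2+\mu\sum_{K}\Big(\|\nabla\bv\|_K^2+\frac1h\|\tang(\bv-\vhat)\|_{\partial K}^2\Big).
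\end{equation}
This estimate is proved one element at a time, so its constants do not involve $\Omega$. We assume that $\tn{\cdot}$ is a norm, that is, no nonzero translation is left free. If $\lambda=\infty$ and no facet is open, pressures are understood modulo constants.

\subsection{Matrix formulation and static condensation}
Eliminating $\bld V_h^o$ and the pressures with zero element means from \eqref{scheme} takes $O(n)$ operations. As in \cite[Section 2.3]{FK}, it leaves a system on $\lV^\partial\times\overline Q_h$, where $\lV^\partial:=\bld V_h^\partial\times\widehat{\bld V}_h$, with matrix
\begin{equation}
\label{condensed}
\begin{bmatrix}\mat A_g&\mat B_g\\ \mat B_g^\trans&-\lambda^{-1}\mat M\end{bmatrix}.
\end{equation}
Here $\mat M$ is the diagonal mass matrix of $\overline Q_h$, $\langle\mat B_gp,\lv\rangle=-(p,\nabla\cdot\bv)$, and
\begin{equation}
\label{Ag}
\langle\mat A_g\lv,\lv\rangle=\min_{\bld w\in\bld V_h^o}\Big(a\big((\bv+\bld w,\vhat),(\bv+\bld w,\vhat)\big)+\lambda\|\nabla\cdot\bld w\|^2\Big).
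\end{equation}
For $\lambda=\infty$ the last term is the constraint $\nabla\cdot\bld w=0$. The (negative) Schur complement is $\mat S_g:=\lambda^{-1}\mat M+\mat B_g^\trans\mat A_g^{-1}\mat B_g$.

\begin{lemma}
\label{lem:condensed}
For $\lv\in\lV^\partial$ we have $\langle\mat A_g\lv,\lv\rangle\simeq\tn{\lv}^2$. For $p\in\overline Q_h$ we have
\begin{equation}
\label{Snorm}
\langle\mat S_gp,p\rangle\simeq\frac1\lambda\|p\|^2+\sup_{\lv}\frac{(p,\nabla\cdot\bv)^2}{\tn{\lv}^2},
\end{equation}
where the supremum may be taken over either $\lV^\partial$ or $\lV$.
\end{lemma}
\begin{proof}
On each element the map $\bv\mapsto\bv^o$ is bounded in $L^2$ and annihilates constants. Hence $\|\bv^o\|_K\lesssim\min(\|\bv\|_K,h\|\nabla\bv\|_K)$. Inverse inequalities and \eqref{resolved} give
\[
\tn{(\bv^o,0)}^2\lesssim(\mu h^{-2}+\tau)\|\bv^o\|^2\lesssim\tn{\lv}^2,\qquad\forall\,\lv\in\lV,
\]
and so $\tn{(\bv^\partial,\vhat)}\lesssim\tn{\lv}$. This proves the lower bound for \eqref{Ag}, and $\bld w=0$ gives the upper bound. Then \eqref{Snorm} holds on $\lV^\partial$. It extends to $\lV$ because $(p,\nabla\cdot\bv^o)=0$.
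\end{proof}

\section{Block-diagonal Preconditioners for the Condensed System}
\label{sec:precond}
We look for inexpensive approximations of $\mat A_g^{-1}$ and $\mat S_g^{-1}$. After a change of units we may assume that $h=1$ and $\max(\mu,\tau)=1$, so that $0\le\tau+\bld T\le3$. The case $\tau=1$ is easy and is dealt with in the proof of Theorem \ref{theo:main}. Until then we assume $\mu=1$.

A symmetric matrix $\mat X$ with square blocks $\mat X_{ab}$ of a fixed size is \emph{block diagonally dominant} (bDD) if $\mat X_{aa}\ge(\sum_{b\ne a}\|\mat X_{ab}\|)\mat I$ for all $a$, where $\|\cdot\|$ is the spectral norm. We quote the solver of Kyng, Lee, Peng, Sachdeva and Spielman.

\begin{lemma}[\cite{KLPSS16}]
\label{lem:solver}
Let $\mat X$ be a symmetric positive definite (SPD) bDD matrix with $m=\Ot(n)$ nonzero blocks, and let $0<\eta\le1$. In $\Ot(m)$ operations one can construct a symmetric linear operator $\mat Y$ that can be applied in $\Ot(m)\log(2/\eta)$ operations and satisfies $\mat Y\approx_\eta\mat X^{-1}$ with high probability.
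\end{lemma}

\subsection{Preconditioner for the stiffness matrix $\mat A_g$}
Our auxiliary space consists of one vector $u_F\in\mathbb R^d$ for each facet. These are the Crouzeix--Raviart unknowns, which were also used to precondition this scheme in \cite{FK24}. Define $\mat A$ by
\begin{align*}
\langle\mat Au,u\rangle:={}&\sum_{K}\Big(\sum_{F,F'\subset\partial K}|u_F-u_{F'}|^2+\sum_{F\subset\partial K}u_F\cdot(\tau+\bld T|_K)u_F\Big)\\
&+\sum_{F\text{ wall}}(u_F\cdot\bld n)^2+\sum_{F\in\Eh^\partial}\min(1,\beta_F)\,|\tang(u_F)|^2 .
\end{align*}
This is a component-wise graph Laplacian plus a positive semi-definite block-diagonal matrix, so it is bDD. For $p\in\mathbb R^n$ put
\[
(\mat Bp)_F:=\begin{cases}|F|\,(p_K-p_{K'})\,\bld n_K&\text{if }F=K\cap K'\text{ is an interior facet},\\ |F|\,p_K\,\bld n_K&\text{if }F\subset\partial K\text{ is open},\\ 0&\text{if }F\text{ is a wall}.\end{cases}
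\]

We need two transfer operators. Let $\mathcal Iu=(\bv,\vhat)\in\lV^\partial$, where $\bv$ is the RT0 field with $\bv\cdot\bld n=u_F\cdot\bld n$ on all facets other than walls, and where $\vhat|_F=\tang(u_F)$ if $\beta_F\le1$ and $\vhat|_F=0$ otherwise. Conversely, let $(\mathcal R\lv)_F$ be the mean over $F$ of $(\bv\cdot\bld n)\bld n+\vhat$. We also put
\[
\|\lv\|_0^2:=\|\bv\|^2+\sum_F(\mu+\beta_F)\|\vhat\|_F^2,
\]
and let $\mat D$ be the diagonal of the Gram matrix of this norm on $\lV^\partial$. By scaling and inverse inequalities, $\tn{\lv}^2\lesssim\|\lv\|_0^2\simeq\langle\mat D\lv,\lv\rangle$.

\begin{lemma}
\label{lem:transfer}
For all $u$ and all $\lv\in\lV^\partial$,
\begin{equation}
\label{transfer}
\tn{\mathcal Iu}^2\lesssim\langle\mat Au,u\rangle,\qquad \langle\mat A\mathcal R\lv,\mathcal R\lv\rangle+\|\lv-\mathcal I\mathcal R\lv\|_0^2\lesssim\tn{\lv}^2 .
\end{equation}
Moreover, $\mat A$ is SPD, $\mat B\mat B^\trans\lesssim\mat A\lesssim\mat I$, and $\mat S_g\simeq\lambda^{-1}\mat I+\mat B^\trans\mat A^{-1}\mat B$.
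\end{lemma}
\begin{proof}
Fix $K$, and let $e_K(u)^2$ be the sum of the terms of $\langle\mat Au,u\rangle$ that belong to $K$ or to one of its facets. Let $(\bv,\vhat)=\mathcal Iu$ and let $\bld c=u_{F_0}$ for one facet $F_0$ of $K$. On each $F\subset\partial K$, the quantities $(\bv-\bld c)\cdot\bld n$ and $\vhat-\tang(\bld c)$ are components of $u_F-\bld c$, up to components of $u_F$ that have weight one in $e_K(u)^2$. Since $\bv-\bld c$ is an RT0 field on $K$,
\begin{equation}
\label{local}
\|\bv-\bld c\|_K+\|\vhat-\tang(\bld c)\|_{\partial K}\lesssim e_K(u).
\end{equation}
This bounds the viscous terms of $\tn{\mathcal Iu}$ on $K$. The drag term is bounded by writing $\bv=\bld c+(\bv-\bld c)$ and using $\tau+\bld T\le3$. The friction term is present only if $\beta_F\le1$. Summing over $K$ proves the first estimate.

Now let $\lv\in\lV^\partial$ and $u=\mathcal R\lv$. Let $\overline\bv$ be the mean of $\bv$ on $K$, and let $\tn{\lv}_K$ be the part of \eqref{norm} belonging to $K$ and its facets. The Poincar\'e and trace inequalities on $K$ give
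\[
\|\bv-\overline\bv\|_K+\|\vhat-\tang(\overline\bv)\|_{\partial K}+\max_{F\subset\partial K}|u_F-\overline\bv|\lesssim\tn{\lv}_K .
\]
Also $u_F\cdot\bld n=0$ on walls and $|\tang(u_F)|\lesssim\|\vhat\|_F$. Treating the drag term as before, we get $e_K(u)\lesssim\tn{\lv}_K$. Together with \eqref{local}, this bounds all terms of $\|\lv-\mathcal Iu\|_0^2$ except the friction terms with $\beta_F>1$. Those equal $\beta_F\|\vhat\|_F^2$ and occur in $\tn{\lv}^2$. This proves \eqref{transfer}.

If $\langle\mat Au,u\rangle=0$, then $\mathcal Iu=0$, and \eqref{local} gives $u=0$. The bound $\mat A\lesssim\mat I$ is clear. Finally, the divergence theorem gives $(p,\nabla\cdot\bv)=\langle\mat Bp,u\rangle$ whenever $\lv=\mathcal Iu$ or $u=\mathcal R\lv$. Hence $|\mat B^\trans u|\lesssim\tn{\mathcal Iu}$, so that $\mat B\mat B^\trans\lesssim\mat A$. By \eqref{transfer}, the supremum in \eqref{Snorm} is equivalent to $\sup_u\langle\mat Bp,u\rangle^2/\langle\mat Au,u\rangle$.
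\end{proof}

\begin{theorem}[ASP for the stiffness matrix]
\label{theo:asp}
Let $\mat Y\approx_1\mat A^{-1}$ be given by Lemma \ref{lem:solver}. Then $\widetilde{\mat A}_g^{-1}:=\mat D^{-1}+\mathcal I\,\mat Y\,\mathcal I^\trans\simeq\mat A_g^{-1}$.
\end{theorem}
\begin{proof}
As usual for auxiliary space methods \cite{Xu96},
\[
\langle\widetilde{\mat A}_g\lv,\lv\rangle\simeq\min_u\big(\|\lv-\mathcal Iu\|_0^2+\langle\mat Au,u\rangle\big).
\]
By \eqref{transfer} and the triangle inequality the minimum is $\gtrsim\tn{\lv}^2$. The choice $u=\mathcal R\lv$ shows that it is $\lesssim\tn{\lv}^2$. Now apply Lemma \ref{lem:condensed}.
\end{proof}

\subsection{Preconditioner for the Schur complement $\mat S_g$}
In this subsection we use only the following algebraic hypotheses. All constants may depend on the constants in them.
\begin{itemize}
\item[(H1)] $G$ is a connected graph on a set $V$ of $n$ vertices, possibly with further edges to a ground vertex $\circ\notin V$. The vertices in $V$ have bounded degree. Vectors $p\in\mathbb R^V$ are extended by $p_\circ=0$.
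\item[(H2)] $\mat A$ is an SPD bDD matrix with $O(n)$ nonzero blocks, and its block indices include the edges of $G$. For an edge $e=ab$ we have $(\mat Bp)_e=(p_a-p_b)\,\bld b_e$ with $|\bld b_e|\simeq1$. All other blocks of $\mat Bp$ vanish.
\item[(H3)] $\mat B\mat B^\trans\lesssim\mat A\lesssim\mat I$, the matrix $\mat C$ is diagonal with $0\le\mat C\lesssim\mat I$, and $\mat S:=\mat C+\mat B^\trans\mat A^{-1}\mat B$ is SPD.
\end{itemize}
In the application the vertices are the elements, the edges are the interior and open facets, and the open facets lead to $\circ$. Put $\mat N:=\mat C+\mat B^\trans\mat B$. This is a graph Laplacian plus a nonnegative diagonal matrix, and it is SPD because $\mat S$ is. By (H3), after multiplying $\mat S$ by a constant we may assume
\begin{equation}
\label{NSI}
\mat N\lesssim\mat S\le\mat I .
\end{equation}

We first construct aggregates that satisfy a Poincar\'e inequality at a prescribed length $s$ and are separated by few edges. This is a weak form of the expander decompositions in \cite{ST04}. We give a direct construction whose cost does not depend on $s$. It combines an entropy estimate, in the spirit of \cite{BDKY15}, with the hashing scheme of \cite{DIIM04}.

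Given a partition of $V\cup\{\circ\}$, let $Z\subset\mathbb R^V$ be the space of vectors that are constant on each class, and hence zero on the class of $\circ$. Let $\Pi$ be the orthogonal projection onto $Z$, and $\Pi^\perp:=\mat I-\Pi$. An edge is \emph{cut} if its ends lie in different classes.

\begin{lemma}
\label{lem:aggregate}
For any $s>0$ one can compute in $\Ot(n)$ operations, with high probability, a partition that has $\Ot(n/s+1)$ cut edges and satisfies
\[
|\Pi^\perp p|^2\le8s^2\langle\mat Np,p\rangle,\qquad\forall\,p\in\mathbb R^V .
\]
\end{lemma}
\begin{proof}
The matrix $\mat H:=(\mat I+s^2\mat N)^{-1}$ is symmetric, has nonnegative entries, and has row sums at most one. Denote its rows by $H_a$, put $H_\circ:=0$, and define $\delta(a,b):=\|H_a-H_b\|_{\ell^1}$.

(a) \emph{Edges are short on average.} Let $u$ be the column of $\mat H$ with index $c$, and let $\psi_a:=\log(1+nu_a)\ge0$. We test the equation for $u$ with $\psi$ and drop the nonnegative terms $\langle u,\psi\rangle$ and $s^2\langle\mat Cu,\psi\rangle$. With the mean value theorem this gives
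\[
s^2\sum_{e=ab}\frac{(u_a-u_b)^2}{u_a+u_b+1/n}\lesssim s^2\sum_{e=ab}|\bld b_e|^2(u_a-u_b)(\psi_a-\psi_b)\le\psi_c\le\log(1+n).
\]
The denominators have sum $\lesssim1$, since degrees are bounded and $\sum_au_a\le1$. We apply the Cauchy--Schwarz inequality and then sum over $c$ to obtain
\begin{equation}
\label{entropy}
\sum_{e=ab}\delta(a,b)\lesssim\frac{n\sqrt{\log n}}{s}.
\end{equation}

(b) \emph{A partition into classes of $\delta$-diameter at most $1/2$.} Let $\xi\in\mathbb R^V$ have independent standard Cauchy entries and put $g:=\mat H\xi$. Then $g_a-g_b$ is distributed as $\delta(a,b)X$, where $X$ is a standard Cauchy variable. With high probability $|\xi|\le n^{O(1)}$, so Lemma \ref{lem:solver} yields in $\Ot(n)$ operations a vector $\tilde g$ with $|\tilde g-g|\le1/(8n)$. Draw $\zeta$ uniformly from $[0,1]$ and give each $a\in V\cup\{\circ\}$ the label $\lfloor4\tilde g_a+\zeta\rfloor$.

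Equal labels force $|g_a-g_b|<1/2$. If $\delta(a,b)>1/2$, this has probability at most $\mathbb P(|X|<1)=1/2$. On the other hand, the labels of $a$ and $b$ differ with probability at most
\[
\mathbb E\min(1,4\delta(a,b)|X|)+1/n\lesssim(\delta(a,b)+1/n)\log n .
\]
Repeat the labeling $O(\log n)$ times independently, and put two vertices in the same class when all their labels agree. With high probability all classes have $\delta$-diameter at most $1/2$. By \eqref{entropy} the expected number of cut edges is $\Ot(n/s+1)$. By Markov's inequality, the best of $O(\log n)$ such partitions obeys this bound with high probability.

(c) \emph{The Poincar\'e inequality.} Extend each $H_a$ to a probability vector $\overline H_a$ on $V\cup\{\circ\}$ by placing the missing mass at $\circ$. Put $E_a:=\sum_c\overline H_a(c)(p_a-p_c)^2$. Then $E_\circ=0$, and by the symmetry of $\mat H$,
\[
\sum_{a\in V}E_a\le2\langle(\mat I-\mat H)p,p\rangle\le2s^2\langle\mat Np,p\rangle .
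\]
If $a$ and $b$ lie in one class, then $\|\overline H_a-\overline H_b\|_{\ell^1}\le2\delta(a,b)\le1$. The weights $\min(\overline H_a(c),\overline H_b(c))$ therefore have sum at least $1/2$. Summing $(p_a-p_b)^2\le2(p_a-p_c)^2+2(p_b-p_c)^2$ against these weights gives $(p_a-p_b)^2\le4(E_a+E_b)$. On the class of $\circ$ it follows that $p_a^2\le4E_a$. On any other class $U$,
\[
\sum_{a\in U}(\Pi^\perp p)_a^2=\frac1{2|U|}\sum_{a,b\in U}(p_a-p_b)^2\le4\sum_{a\in U}E_a .
\]
Adding over the classes completes the proof.
\end{proof}

Next we need a sparse version of static condensation. Let $\Sc(\mat X,T)$ denote the Schur complement of $\mat X$ onto a set $T$ of block indices. For graph Laplacians the following lemma is \cite[Theorem 2.2]{DKPRS17}. Slip walls and anisotropic drag couple the velocity components, so we need it for blocks. The proof adapts the elimination rounds of \cite{KLPSS16} and the random walk sampling of \cite{DGGP19,SZ23}.

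\begin{lemma}
\label{lem:sparse}
Let $\mat X$ be an SPD bDD matrix with $O(n)$ nonzero blocks, let $T$ be a set of block indices, and let $0<\varepsilon\le1$ with $\varepsilon^{-1}=\Ot(1)$. In $\Ot(n)$ operations one can compute, with high probability, a bDD matrix $\widetilde{\mat X}\approx_\varepsilon\Sc(\mat X,T)$ with $\Ot(|T|)$ nonzero blocks.
\end{lemma}
\begin{proof}
For a contraction $O$, that is, a matrix with $\|O\|\le1$, put $Q_O(x,y):=|x|^2+|y|^2-2x\cdot Oy\ge0$. A matrix is bDD exactly when it can be written as
\begin{equation}
\label{edges}
\langle\mat Xv,v\rangle=\sum_{\{a,b\}}w_{ab}\,Q_{O_{ab}}(v_a,v_b)+\sum_av_a\cdot X_av_a
\end{equation}
with weights $w_{ab}=w_{ba}\ge0$, contractions $O_{ab}=O_{ba}^\trans$ and matrices $X_a\ge0$. We call the pairs with $w_{ab}>0$ links, and put $w_a:=\sum_bw_{ab}$. For two contractions we have
\begin{equation}
\label{triangle}
Q_{OO'}(x,z)^{1/2}\le Q_O(x,y)^{1/2}+Q_{O'}(y,z)^{1/2}.
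\end{equation}
Indeed, the three terms are the distances between the points $(O^\trans x,(I-OO^\trans)^{1/2}x,0)$, $(y,0,0)$ and $(O'z,0,(I-O'^\trans O')^{1/2}z)$. Let $\eta:=\varepsilon/(c\log n)$ with $c$ large. We alternate between two steps.

(a) \emph{Sparsification.} This is the method of \cite{SS11}. Suppose that $\mat X$ has $m$ block rows and $\Ot(n)$ links. Write $\mat X=\sum_i\mat R_i^\trans\mat R_i=\mat R^\trans\mat R$, with one summand for each term of \eqref{edges}. The numbers $\operatorname{tr}(\mat R_i\mat X^{-1}\mat R_i^\trans)$ have sum $O(m)$. For $\mat Y\approx_1\mat X^{-1}$ they are comparable to the squared Frobenius norms of $\mat R\mat Y\mat R_i^\trans$. A random projection of the range of $\mat R$ therefore estimates all of them within a constant factor, using $O(\log n)$ applications of $\mat Y$. We sample $O(m\eta^{-2}\log n)$ terms in proportion to these estimates and reweight them. By the matrix Chernoff bound \cite{Tropp12}, the result is $\approx_\eta\mat X$ with high probability. It is bDD and has $\Ot(m)$ nonzero blocks.

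(b) \emph{Elimination.} Mark each index outside $T$ independently with probability $1/4$. Let $U$ consist of the marked $a$ whose links to other marked indices have total weight at most $w_a/2$. By Markov's inequality, each index outside $T$ lies in $U$ with probability at least $1/8$. After $O(\log n)$ trials we find a set $U$ containing at least $1/16$ of these indices.

Indices in $U$ with $w_a=0$ can simply be deleted. At the other $a\in U$ we substitute $(w_a\mat X_{aa}^{-1})^{1/2}v_a$ for $v_a$. This does not change $\mat X':=\Sc(\mat X,U^c)$. The substitution is a contraction and turns the diagonal block into $w_a\mat I$. So we may assume that \eqref{edges} holds with the same weights and with $X_a=0$ on $U$.

Consider the oriented walks $\gamma=(a_0,\dots,a_l)$ along links, of length $|\gamma|=l\ge1$, whose end points lie outside $U$ and whose other points lie in $U$. Put
\[
\pi_\gamma:=\frac{\prod_{i=1}^lw_{a_{i-1}a_i}}{\prod_{i=1}^{l-1}w_{a_i}},\qquad \rho_\gamma:=\sum_{i=1}^l\frac1{w_{a_{i-1}a_i}},\qquad Q_\gamma(v):=Q_{O_{a_0a_1}\cdots O_{a_{l-1}a_l}}(v_{a_0},v_{a_l}).
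\]
The weights $\pi_\gamma$ are invariant under reversal, and their sum over the walks starting at $a$ is $w_a$. Expanding $\mat X_{UU}^{-1}$ in a Neumann series therefore gives
\begin{equation}
\label{walks}
\langle\mat X'v,v\rangle=\sum_{a\notin U}v_a\cdot X_av_a+\frac12\sum_\gamma\pi_\gamma Q_\gamma(v).
\end{equation}
For each oriented link $(a,b)$, run independent random walks from $a$ and from $b$, with transition probabilities proportional to the weights, until they are outside $U$. Join them by the link to obtain a walk $\gamma$, and record $Q_\gamma/(2\rho_\gamma)$. A given $\gamma$ is generated from its $i$-th link with probability $\pi_\gamma/w_{a_{i-1}a_i}$. Hence the expected sum of the records is the last term of \eqref{walks}. By \eqref{triangle} and the Cauchy--Schwarz inequality, $Q_\gamma(v)/\rho_\gamma\le|\gamma|\langle\mat Xv,v\rangle$. Minimizing over the values on $U$, we get
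\[
Q_\gamma(v)/\rho_\gamma\le|\gamma|\,\langle\mat X'v,v\rangle .
\]
Each step leaves $U$ with probability at least $1/2$, so $|\gamma|$ has an exponential tail. Discarding the walks longer than a large multiple $l_0$ of $\log n$ thus changes the expectation by at most $\frac\eta4\mat X'$. Now average $M$ independent copies of the sum. The terms of the average are independent, positive semi-definite, and at most $(l_0/M)\mat X'$. For $M$ a large multiple of $l_0\eta^{-2}\log n$, the matrix Bernstein inequality \cite{Tropp12} bounds the deviation from the mean by $\frac\eta4\mat X'$ with high probability. After adding the first sum of \eqref{walks} we have a bDD matrix $\approx_\eta\mat X'$ with $\Ot(n)$ nonzero blocks.

After $O(\log n)$ rounds only $T$ remains, and we end with step (a). The Schur complement of a Schur complement is again a Schur complement, so the errors add up to at most $\varepsilon$.
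\end{proof}

We now define the hierarchy. Let $J:=\lceil\log_2n\rceil$ and $\varepsilon:=1/(32J)$, and for $0\le j\le J$ put
\begin{equation}
\label{shift}
\mat W_j:=(\varepsilon^2\mat I+4^{-j}\mat N^{-1})^{-1},\qquad\mat S_j:=\mat S+\mat W_j .
\end{equation}
The shift $\mat W_j$ is the matrix $\mat M(\tau\mat M+2\mu\mat N)^{-1}\mat N$ of \cite{FK}, with $\mat M=\mat I$ and the artificial parameters $2\mu=\varepsilon^2$ and $\tau=4^{-j}$. Since $\mat W_0\le\mat N$, it follows from \eqref{NSI} and \eqref{shift} that
\begin{equation}
\label{chain}
\mat S_0\simeq\mat S,\qquad\mat S_j\le\mat S_{j+1}\le4\mat S_j .
\end{equation}

For $1\le i\le J$, apply Lemma \ref{lem:aggregate} with $8s^2=\varepsilon^44^i$. The partition on level $j\ge1$ is the common refinement of those with $i\ge j$, and on level $0$ we use singletons. Denote the spaces, projections and sets of cut edges by $Z_j$, $\Pi_j$ and $T_j$. Refining a partition enlarges its space, so
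\begin{equation}
\label{levels}
\mathbb R^V=Z_0\supset Z_1\supset\dots\supset Z_J,\qquad \Pi_j^\perp\le\varepsilon^44^j\mat N,\qquad \dim Z_j\le|T_j|+1=\Ot(n/2^j).
\end{equation}
The bound on the dimension uses that $G$ is connected. Vectors in $Z_j$ are stored by their values on the classes, so applying $\Pi_{j+1}$ to them costs $O(\dim Z_j)$.

\begin{lemma}
\label{lem:coarse}
For each $j$ one can construct in $\Ot(n)$ operations, with high probability, an SPD operator $\mat E_j$ on $Z_j$ that can be applied in $\Ot(n/2^j)$ operations and satisfies
\begin{equation}
\label{coarse}
\mat S_j\approx_{8\varepsilon}\mat E_j\Pi_j+\varepsilon^{-2}\Pi_j^\perp .
\end{equation}
\end{lemma}
\begin{proof}
Write $\Pi=\Pi_j$. We first note that for any $\mat X\ge0$ and $t>0$,
\begin{equation}
\label{decouple}
\Pi^\perp\mat X\Pi^\perp\le\varepsilon^2t\,\Pi^\perp\quad\Longrightarrow\quad\mat X+t\Pi^\perp\approx_{2\varepsilon}\Pi\mat X\Pi+t\Pi^\perp .
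\end{equation}
Indeed, the Cauchy--Schwarz inequality gives $2|\langle\mat X\Pi p,\Pi^\perp p\rangle|\le\varepsilon(\langle\mat X\Pi p,\Pi p\rangle+t|\Pi^\perp p|^2)$. The ratio of the two forms therefore lies between $1-\varepsilon$ and $1+\varepsilon+\varepsilon^2$.

The inequality in \eqref{levels} says that $\|\Pi^\perp\mat N^{-1/2}\|^2\le\varepsilon^44^j$. Hence \eqref{decouple} applies to $\mat X=4^{-j}\mat N^{-1}$ with $t=\varepsilon^2$. After adding $\varepsilon^2\Pi$ to both sides and inverting, we find that $\mat W_j$ is $\approx_{2\varepsilon}$ an operator that preserves $Z_j$ and equals $\varepsilon^{-2}\mat I$ on $Z_j^\perp$. The block of this operator on $Z_j$ is then $\approx_{2\varepsilon}\Pi\mat W_j\Pi$, and so
\[
\mat W_j\approx_{4\varepsilon}\Pi\mat W_j\Pi+\varepsilon^{-2}\Pi^\perp .
\]
Because $\mat S\le\mat I$, \eqref{decouple} also applies to $\mat X=\mat S$ with $t=\varepsilon^{-2}$. Therefore $\mat S_j\approx_{6\varepsilon}\Pi\mat S_j\Pi+\varepsilon^{-2}\Pi^\perp$.

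It remains to approximate $\Pi\mat S_j\Pi$ within $e^{\pm2\varepsilon}$. For $z\in Z_j$, the vector $\mat Bz$ is supported on $T_j$ by (H2). The block of $\mat A^{-1}$ on $T_j$ is $\Sc(\mat A,T_j)^{-1}$. With the variational characterization of $\mat W_j$, this gives
\begin{equation}
\label{three}
\langle\mat S_jz,z\rangle=\langle\mat Cz,z\rangle+\big\langle\Sc(\mat A,T_j)^{-1}(\mat Bz)_{T_j},(\mat Bz)_{T_j}\big\rangle+\min_{q\in\mathbb R^V}\Big(4^j\langle\mat Nq,q\rangle+\varepsilon^{-2}|q-z|^2\Big).
\end{equation}
The first term is diagonal in the class values of $z$. For the second, we approximate $\Sc(\mat A,T_j)$ by Lemma \ref{lem:sparse} and the inverse of the result by Lemma \ref{lem:solver}, each with accuracy $\varepsilon$. In the third, the expression being minimized is an SPD scalar diagonally dominant form in $q$ and the class values of $z$, with $O(n)$ nonzero entries. The minimum is its Schur complement onto the classes, which we approximate by Lemma \ref{lem:sparse}. Let $\mat E_j$ be the operator of the sum of the three resulting forms. Applying it costs $\Ot(|T_j|+\dim Z_j)$.
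\end{proof}

The levels are combined by an algebraic multilevel iteration \cite{AV89} with a Chebyshev polynomial of degree two. The factor four in \eqref{chain} is the borderline case for this W-cycle. The condition number then grows linearly with the number of levels, as it does for the matching-based method of \cite{BCKZ13}.

\begin{theorem}[Preconditioner for the Schur complement]
\label{theo:schur}
Assume (H1)--(H3). In $\Ot(n)$ operations one can construct a symmetric linear operator $\widetilde{\mat S}^{-1}$ that can be applied in $\Ot(n)$ operations and satisfies $\widetilde{\mat S}^{-1}\simeq\mat S^{-1}$, with high probability.
\end{theorem}
\begin{proof}
Combine \eqref{chain} with \eqref{coarse} and restrict to $Z_j$. For $j<J$ this gives
\begin{equation}
\label{twolevel}
e^{-16\varepsilon}\mat E_j\le\mat E_{j+1}\Pi_{j+1}+\varepsilon^{-2}(\Pi_j-\Pi_{j+1})\le4e^{16\varepsilon}\mat E_j\qquad\text{on }Z_j .
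\end{equation}
We construct symmetric operators $\mat P_j$ on $Z_j$ and numbers $\theta_j\in(0,1]$ such that
\begin{equation}
\label{induction}
\theta_j\mat E_j^{-1}\le\mat P_j\le\mat E_j^{-1}.
\end{equation}
Since $\dim Z_J=\Ot(1)$, we can take $\mat P_J:=\mat E_J^{-1}$ and $\theta_J:=1$. For $j<J$ put
\begin{gather*}
\mat Y_j:=e^{-16\varepsilon}\big(\mat P_{j+1}\Pi_{j+1}+\varepsilon^2(\Pi_j-\Pi_{j+1})\big),\qquad\sigma:=\tfrac14e^{-32\varepsilon}\theta_{j+1},\\
\mat P_j:=\frac4{(1+\sigma)^2}\big((1+\sigma)\mat Y_j-\mat Y_j\mat E_j\mat Y_j\big),\qquad\theta_j:=\frac{4\sigma}{(1+\sigma)^2}.
\end{gather*}
By \eqref{twolevel}, and \eqref{induction} on level $j+1$, the spectrum of $\mat Y_j\mat E_j$ lies in $[\sigma,1]$. The polynomial $4x(1+\sigma-x)/(1+\sigma)^2$ maps this interval into $[\theta_j,1]$. This proves \eqref{induction} on level $j$. Moreover,
\[
\frac1{\theta_j}=\frac1{4\sigma}+\frac12+\frac\sigma4\le\frac{e^{1/J}}{\theta_{j+1}}+1,\qquad\text{so}\qquad\frac1{\theta_0}\le e(J+1).
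\]

One application of $\mat P_j$ takes two applications of $\mat P_{j+1}$ and $\Ot(n/2^j)$ further operations. Thus $\mat P_0$ costs $\sum_{j=0}^J2^j\,\Ot(n/2^j)=\Ot(n)$. Finally, let $m:=\lceil1/\theta_0\rceil=O(\log n)$ and
\[
\widetilde{\mat S}^{-1}:=\sum_{i=0}^{m-1}(\mat I-\mat P_0\mat E_0)^i\,\mat P_0 .
\]
This operator is symmetric, and $\widetilde{\mat S}^{-1}\mat E_0=\mat I-(\mat I-\mat P_0\mat E_0)^m$ has its spectrum in $[1-e^{-1},1]$. The theorem follows because $\mat E_0\simeq\mat S_0\simeq\mat S$.
\end{proof}

\subsection{The block-diagonal preconditioner}
We can now prove our main result.

\begin{theorem}[Uniform preconditioner of nearly linear cost]
\label{theo:main}
Consider the scheme \eqref{scheme} under the assumptions of Section \ref{sec:prelim}. A randomized algorithm constructs in $\Ot(n)$ operations two symmetric linear operators, each applicable in $\Ot(n)$ operations, such that with high probability
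\[
\widetilde{\mat A}_g^{-1}\simeq\mat A_g^{-1},\qquad\widetilde{\mat S}_g^{-1}\simeq\mat S_g^{-1}.
\]
MINRES for \eqref{condensed}, preconditioned by $\mathrm{diag}[\widetilde{\mat A}_g^{-1},\widetilde{\mat S}_g^{-1}]$, then reduces the error in the norm of $\mathrm{diag}[\mat A_g,\mat S_g]$ by a factor $\eta\in(0,1)$ in $O(\log(2/\eta))$ iterations. All constants are independent of $\Omega$, $h$, $\mu$, $\tau$, $\lambda$, $\bld T$, the friction coefficients, and the choice of walls and open facets.
\end{theorem}
\begin{proof}
Let $\mu=1$. Theorem \ref{theo:asp} provides $\widetilde{\mat A}_g^{-1}$. By Lemma \ref{lem:transfer}, $\mat S_g\simeq\lambda^{-1}\mat I+\mat B^\trans\mat A^{-1}\mat B$ and $\mat B^\trans\mat A^{-1}\mat B\lesssim\mat I$. If $\lambda\le1$ we can take $\widetilde{\mat S}_g^{-1}=\lambda\mat I$. Otherwise we apply Theorem \ref{theo:schur} with $\mat C=\lambda^{-1}\mat I$. Its hypotheses hold by Lemma \ref{lem:transfer}, unless $\lambda=\infty$ and no facet is open.

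In that case we let $\mat C$ have a single diagonal entry equal to one. Suppose that $(\mat C+\mat B^\trans\mat A^{-1}\mat B)p=r$ and that $r$ is orthogonal to the constants. Testing with the constant vector gives $\mat Cp=0$. So on such residuals this matrix inverts $\mat B^\trans\mat A^{-1}\mat B$ modulo constants, and Theorem \ref{theo:schur} applies again.

Now let $\mu\le\tau=1$. Inverse inequalities give $\tn{\lv}\simeq\|\lv\|_0$, so we take $\widetilde{\mat A}_g=\mat D$. Also $\mat S_g\simeq\lambda^{-1}\mat I+\mat B^\trans\mat B$ by \eqref{Snorm}. Here the upper bound follows by integration by parts, and the lower bound by testing with the RT0 field whose normal components are those of $\mat Bp$. Lemma \ref{lem:solver} applies to this matrix, with the same modification in the singular case.

With the exact blocks $\mat A_g$ and $\mat S_g$, the preconditioned matrix \eqref{condensed} has its eigenvalues in $[-1,\frac{1-\sqrt5}2]\cup[1,\frac{1+\sqrt5}2]$; see \cite{PW15}. With spectrally equivalent blocks their moduli remain $\simeq1$, and the standard MINRES estimate finishes the proof.
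\end{proof}

We finally turn to the scheme of \cite{FK} for the Stokes and linear elasticity equations. It is obtained from $a$ by replacing $\mu$ with $2\mu$, $\nabla\bv$ with the symmetric gradient $\bld D(\bv)$, and $\partial_n\bv$ with $\bld D(\bv)\bld n$. By the element-wise estimates recalled in \cite[Section 2.2]{FK}, this form is equivalent to $\tn{\lv}_D^2$, defined by \eqref{norm} with $\bld D(\bv)$ in place of $\nabla\bv$.

\begin{theorem}[Symmetric gradient]
\label{theo:sym}
Suppose that $\tn{\lv}^2\le C_K\tn{\lv}_D^2$ on $\lV$. Then the operators of Theorem \ref{theo:main} precondition the stiffness matrix and the Schur complement of the symmetric gradient scheme with condition numbers $O(C_K)$. We can take $C_K\lesssim1$ if every boundary facet is either a wall with $\beta_F=\infty$, or is normal to a coordinate axis and is a wall or has $\beta_F=\infty$.
\end{theorem}
\begin{proof}
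The first claim follows by comparing the two schemes in \eqref{Ag}, and then their Schur complements.

For the second, let $\Gamma_i$ be the set of boundary facets on which the essential conditions make the $i$-th velocity component vanish. The jumps of $\bv$ across interior facets and the traces of $v_i$ on $\Gamma_i$ are bounded by the terms $\|\tang(\bv-\vhat)\|_{\partial K}$. At each Lagrange node, average $v_i$ over each group of elements that are connected through facets containing the node. Use the value zero if the group has a facet in $\Gamma_i$ that contains the node. This gives a piecewise polynomial field $\bld z$ that is continuous across interior facets, has $z_i=0$ on $\Gamma_i$, and by scaling satisfies $\mu\sum_K\|\nabla(\bv-\bld z)\|_K^2\lesssim\tn{\lv}_D^2$. For $i\ne j$,
\[
\int_K(\partial_iz_j\,\partial_jz_i-\partial_iz_i\,\partial_jz_j)=\int_{\partial K}z_j\,(n_i\partial_j-n_j\partial_i)z_i .
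\]
The derivative on the right is tangential, so the contributions of interior facets cancel. On a boundary facet, either $n_i=n_j=0$ or one of $z_i$ and $z_j$ vanishes identically. Hence $\sum_K(\nabla\bld z,\nabla\bld z^\trans)_K=\|\nabla\cdot\bld z\|^2\ge0$, and so $\sum_K\|\nabla\bld z\|_K^2\le2\sum_K\|\bld D(\bld z)\|_K^2$. The triangle inequality completes the proof.
\end{proof}

\section{A Lower Bound for Darcy-type Preconditioners}
\label{sec:example}
We say that a symmetric matrix $\mat L\ge0$ on $\overline Q_h$ is of \emph{Darcy type} if
\begin{equation}
\label{markov}
\langle\mat Lp^{\mathrm{abs}},p^{\mathrm{abs}}\rangle\le\langle\mat Lp,p\rangle,\qquad\forall\,p\in\overline Q_h,
\end{equation}
where $p^{\mathrm{abs}}$ is the pointwise absolute value of $p$. This class contains the mass matrix, all weighted graph Laplacians, their sums, and their Schur complements with respect to any auxiliary nodes. It thus contains all pore network models with nonnegative conductances, as well as the approximation of \cite{FK}. It also contains every form
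\[
\inf_{q\in H^1(\Omega)}\big(\|p-q\|^2+(\bld\kappa\nabla q,\nabla q)\big)
\]
with a bounded scalar or tensor permeability $\bld\kappa\ge0$, as one sees by replacing $q$ with its absolute value. Forms on pressures modulo constants are included by treating the constant as an auxiliary node.

\begin{theorem}[Failure of Darcy-type approximations]
\label{theo:darcy}
Let $\mu=1$, $\tau=0$, $\bld T=0$ and $\lambda=\infty$. There are simply connected Lipschitz polyhedra in $\mathbb R^3$, with free slip on the whole boundary and uniform meshes of $n\to\infty$ elements, that have the following property. If $\mat L$ is of Darcy type and $c_1\mat L\le\mat S_g\le c_2\mat L$ with $c_1>0$, then $c_2/c_1\gtrsim n^{2/3}$.
\end{theorem}
\begin{proof}
The domain is a corrugated gap. Let $m$ be even. In the $(x_2,x_3)$-plane take the staircase of unit squares
\[
\Sigma_{2i}:=[i,i+1]\times[i,i+1],\qquad\Sigma_{2i+1}:=[i+1,i+2]\times[i,i+1],\qquad0\le i<m .
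\]
Let $\Omega$ be the interior of the union of the cubes $\Omega_{l,i}:=[l,l+1]\times\Sigma_i$, for $0\le l<m^2$ and $0\le i<2m$. We divide each cube into six tetrahedra in the standard way, so $n=12m^3$. Define
\[
p:=\frac l{m^2}\,y_i\quad\text{on }\Omega_{l,i},\qquad y_i:=\frac{i-m+1/2}{m}.
\]
Then $|y_i|\le1$, $\sum_iy_i=0$ and $\sum_i|y_i|=m$.

Let $\lv\in\lV$, and let $e_{l,i}$ be the part of $\tn{\lv}$ on $\Omega_{l,i}$, so that $\sum e_{l,i}\lesssim\sqrt n\,\tn{\lv}$. On $\Omega_{l,i}$ the field $\bv$ differs from a constant vector by $O(e_{l,i})$. For two adjacent cubes these vectors differ by at most a constant times the sum of the two local norms. Every cube has a wall normal to $\bld e_2$ and a wall normal to $\bld e_3$, so $v_2$ and $v_3$ are $O(e_{l,i})$ on it.

Write $(p,\nabla\cdot\bv)$ as a sum of jumps of $p$ times fluxes of $\bv$. Across faces normal to $\bld e_2$ or $\bld e_3$ the jumps are at most $1/m$, so these faces contribute $O(m^{-1}\sum e_{l,i})$. Let $f_{l,i}$ be the flux from $\Omega_{l-1,i}$ to $\Omega_{l,i}$. Since $\sum_iy_i=0$, summation by parts shows that the remaining faces contribute
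\[
-\frac1{m^2}\sum_{l\ge1}\sum_iy_if_{l,i}=\frac1{m^2}\sum_{l\ge1}\sum_{i<2m-1}\Big(\sum_{i'\le i}y_{i'}\Big)(f_{l,i+1}-f_{l,i}).
\]
The partial sums are at most $m$ in modulus, and $|f_{l,i+1}-f_{l,i}|\lesssim e_{l,i}+e_{l,i+1}$. So this contribution is $O(m^{-1}\sum e_{l,i})$ as well. By \eqref{Snorm},
\[
\langle\mat S_gp,p\rangle\lesssim n/m^2\simeq m .
\]

For $p^{\mathrm{abs}}$ we test with $\bv=\min(x_1,m^2-x_1)\,\bld e_1$, and let $\vhat$ be the facet means of $\tang(\bv)$. Then $\lv\in\lV$, $\tn{\lv}^2\lesssim m^3$, and $(p^{\mathrm{abs}},\nabla\cdot\bv)=-m^3/4$. Hence $\langle\mat S_gp^{\mathrm{abs}},p^{\mathrm{abs}}\rangle\gtrsim m^3$. By \eqref{markov} this quantity is at most $(c_2/c_1)\langle\mat S_gp,p\rangle$. Therefore $c_2/c_1\gtrsim m^2\simeq n^{2/3}$.
\end{proof}

All walls in this example are normal to a coordinate axis. By Theorem \ref{theo:sym}, the same lower bound therefore holds for the symmetric gradient scheme.

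\section{Conclusion}
\label{sec:conclude}
On shape-regular quasi-uniform meshes, the condensed $H$(div)-conforming HDG system for the generalized Stokes equations in full-gradient form, with constant viscosity and resolved drag, can be solved by a randomized algorithm in nearly linear time. This holds for every domain and every arrangement of no-slip, slip and open boundaries, even though slip walls can leave the Schur complement without any good Darcy-type approximation.

Three questions remain. We have not removed the Korn constant for traction-free boundaries in the symmetric gradient form. Our count of cut facets relies on quasi-uniformity, so graded meshes are not covered. Finally, the result is an asymptotic bound in exact arithmetic. Its logarithmic factors are large, we report no experiments, and a practical variant would need cheaper sparse condensation.

\begin{thebibliography}{99}
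\bibitem{AV89} {\sc O.~Axelsson and P.~S. Vassilevski}, {\em Algebraic multilevel preconditioning methods. I}, Numer. Math., 56 (1989), pp.~157--177.
\bibitem{BDKY15} {\sc I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin}, {\em Disorder, entropy and harmonic functions}, Ann. Probab., 43 (2015), pp.~2332--2373.
\bibitem{BP97} {\sc J.~H. Bramble and J.~E. Pasciak}, {\em Iterative techniques for time dependent Stokes problems}, Comput. Math. Appl., 33 (1997), pp.~13--30.
\bibitem{BCKZ13} {\sc J.~Brannick, Y.~Chen, J.~Kraus, and L.~Zikatanov}, {\em Algebraic multilevel preconditioners for the graph Laplacian based on matching in graphs}, SIAM J. Numer. Anal., 51 (2013); arXiv:1204.4072.
\bibitem{CC88} {\sc J.~Cahouet and J.-P. Chabard}, {\em Some fast 3D finite element solvers for the generalized Stokes problem}, Internat. J. Numer. Methods Fluids, 8 (1988), pp.~869--895.
\bibitem{CO00} {\sc E.~V. Chizhonkov and M.~A. Olshanskii}, {\em On the domain geometry dependence of the LBB condition}, M2AN Math. Model. Numer. Anal., 34 (2000), pp.~935--951.
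\bibitem{DIIM04} {\sc M.~Datar, N.~Immorlica, P.~Indyk, and V.~S. Mirrokni}, {\em Locality-sensitive hashing scheme based on $p$-stable distributions}, in Proc. SoCG, 2004.
\bibitem{DGGP19} {\sc D.~Durfee, Y.~Gao, G.~Goranci, and R.~Peng}, {\em Fully dynamic spectral vertex sparsifiers and applications}, in Proc. STOC, 2019.
\bibitem{DKPRS17} {\sc D.~Durfee, R.~Kyng, J.~Peebles, A.~B. Rao, and S.~Sachdeva}, {\em Sampling random spanning trees faster than matrix multiplication}, in Proc. STOC, 2017; arXiv:1611.07451.
\bibitem{FK} {\sc G.~Fu and W.~Kuang}, {\em Uniform block-diagonal preconditioners for divergence-conforming HDG methods for the generalized Stokes equations and the linear elasticity equations}, IMA J. Numer. Anal., 43 (2023).
\bibitem{FK24} {\sc G.~Fu and W.~Kuang}, {\em $hp$-multigrid preconditioner for a divergence-conforming HDG scheme for the incompressible flow problems}, J. Sci. Comput., 100 (2024).
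\bibitem{HLR26} {\sc E.~Henr\'iquez, J.~J. Lee, and S.~Rhebergen}, {\em Robust preconditioning for an HDG discretization of the time-dependent Stokes equations}, arXiv:2604.07202 (2026).
\bibitem{KLPSS16} {\sc R.~Kyng, Y.~T. Lee, R.~Peng, S.~Sachdeva, and D.~A. Spielman}, {\em Sparsified Cholesky and multigrid solvers for connection Laplacians}, in Proc. STOC, 2016; arXiv:1512.01892.
\bibitem{KZ17} {\sc R.~Kyng and P.~Zhang}, {\em Hardness results for structured linear systems}, in Proc. FOCS, 2017.
\bibitem{Lehrenfeld10} {\sc C.~Lehrenfeld}, {\em Hybrid discontinuous Galerkin methods for solving incompressible flow problems}, Diploma thesis, RWTH Aachen, 2010.
\bibitem{LS16} {\sc C.~Lehrenfeld and J.~Sch\"oberl}, {\em High order exactly divergence-free hybrid discontinuous Galerkin methods for unsteady incompressible flows}, Comput. Methods Appl. Mech. Engrg., 307 (2016), pp.~339--361.
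\bibitem{MW04} {\sc K.-A. Mardal and R.~Winther}, {\em Uniform preconditioners for the time dependent Stokes problem}, Numer. Math., 98 (2004), pp.~305--327.
\bibitem{MBF22} {\sc A.~Meier, E.~B\"ansch, and F.~Frank}, {\em Schur preconditioning of the Stokes equations in channel-dominated domains}, Comput. Methods Appl. Mech. Engrg., 398 (2022).
\bibitem{PW15} {\sc J.~Pestana and A.~J. Wathen}, {\em Natural preconditioning and iterative methods for saddle point systems}, SIAM Rev., 57 (2015), pp.~71--91.
\bibitem{RW18} {\sc S.~Rhebergen and G.~N. Wells}, {\em Preconditioning of a hybridized discontinuous Galerkin finite element method for the Stokes equations}, J. Sci. Comput., 77 (2018), pp.~1936--1952.
\bibitem{SZ23} {\sc S.~Sachdeva and Y.~Zhao}, {\em A simple and efficient parallel Laplacian solver}, in Proc. SPAA, 2023.
\bibitem{SW94} {\sc D.~Silvester and A.~Wathen}, {\em Fast iterative solution of stabilised Stokes systems. Part II: Using general block preconditioners}, SIAM J. Numer. Anal., 31 (1994), pp.~1352--1367.
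\bibitem{SS11} {\sc D.~A. Spielman and N.~Srivastava}, {\em Graph sparsification by effective resistances}, SIAM J. Comput., 40 (2011), pp.~1913--1926.
\bibitem{ST04} {\sc D.~A. Spielman and S.-H. Teng}, {\em Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems}, in Proc. STOC, 2004.
\bibitem{Tropp12} {\sc J.~A. Tropp}, {\em User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012), pp.~389--434.
\bibitem{XXG26} {\sc Q.~Xin, Y.~Xie, and S.~Gong}, {\em A geometry-robust Ne\v{c}as-type inequality for Stokes preconditioning}, arXiv:2611.11442 (2026).
\bibitem{XXZGX26} {\sc Q.~Xin, Y.~Xie, C.-S. Zhang, S.~Gong, and J.~Xu}, {\em Uniform inf-sup norm equivalence and robust operator preconditioning for Stokes flow in tight domains with periodic pillars}, arXiv:2609.06999 (2026).
\bibitem{Xu96} {\sc J.~Xu}, {\em The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids}, Computing, 56 (1996), pp.~215--235.
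\end{thebibliography}
\end{document}
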